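# Toll Rebates and Payoff-Based Learning in Traffic Network Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finitely many users, with the same routes and the same increasing convex travel times, learn from their own payoffs by a Logit rule while a planner charges marginal cost tolls. We show that the use of the toll revenue, which has no effect on the equilibrium, can decide whether the equilibrium is learned. Suppose that each day's revenue is returned in equal shares on the next day, and let $\delta$ bound the effect of one user on the tolled cost of a route. If the users have a common Logit parameter $\beta$ with $\beta\delta<4/3$, then on every network and for every number of users, learning converges almost surely to the maximizer of entropy-perturbed welfare. For affine travel times $\beta\delta<2$ suffices, and this constant is optimal. For arbitrary Logit parameters we bound the long-run average welfare loss. Conversely, consider any smooth rebate computed link by link that, in large populations, is not the revenue share plus a constant. With nonincreasing step sizes, it leads on some network to almost sure nonconvergence, even though $\beta\delta$ is arbitrarily small. With no rebate this happens on the Braess network.

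## 1. Introduction

A driver who enters a congested road delays everybody else on it, and the remedy of Pigou (1920) is to make her pay for that delay. Sandholm (2005, 2007) showed that the planner need not know the efficient allocation to do so: under evolutionary dynamics it is enough to price the externality at its current level. In those dynamics players react to the payoffs of routes they are not using, whereas a driver often observes only her own trip. Cominetti, Melo, and Sorin (2010) model this situation. Each player keeps a perception of every route, chooses by a Logit rule, and revises only the perception of the route she took. This is also the stateless form of Q-learning with Boltzmann exploration. Melo (2011) combined the procedure with marginal cost tolls and obtained almost sure convergence on parallel links for small Logit parameters.

The smallness condition is a serious restriction. Let there be $N$ players with Logit parameter $\beta$, and let $\delta$ bound the effect of one player on the tolled cost of a route. The known global result for parallel links requires $(N-1)\beta\delta<2$. This is Theorem 10 of Cominetti, Melo, and Sorin (2010) applied to the tolled costs, and for affine travel times it is Melo's condition. If travel times depend smoothly on the fraction of players on a link, then $\delta$ is of order $1/N$ and the condition keeps $\beta$ bounded, so the noise in the choices cannot vanish. Under $\beta\delta<2$ both papers give only local attraction. Bravo (2016) proves almost sure convergence of a modified procedure under a condition that also tightens with $N$, and Dumett and Cominetti (2018) treat large parameters for two players and two routes.

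In this paper we keep the learning rule and the tolls, allow overlapping routes, and add one instruction for the planner: *return yesterday's revenue in equal shares*. This *balanced rebate* is anonymous, requires no further information, and leaves the equilibria unchanged. For players who share the same $M$ routes and the same increasing convex travel times, we prove three results.

1. With a common Logit parameter and $\beta\delta<4/3$, learning converges almost surely on every network and for every $N$. The limit maximizes entropy-perturbed welfare, and its travel time per player is within $(\ln M)/\beta$ of the optimum. For affine travel times $\beta\delta<2$ suffices, and the constant 2 cannot be increased (Theorems 1 and 2). In the scaling above, $\beta$ may now be of order $N$, which makes the loss of order $1/N$.
2. With arbitrary Logit parameters $\beta_i$, the long-run average cost of player $i$, including tolls and rebates, exceeds the optimal travel time per player by at most $\delta+(\ln M)/\beta_i$ (Theorem 3). The average is weighted by the step sizes, and may be replaced by the ordinary average when these decrease slowly.
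3. Among smooth rebates computed link by link, only the balanced one gives the first result, up to a constant and to terms that vanish as $N$ grows. For any other, and for nonincreasing step sizes, there is a network on which the choice probabilities almost surely fail to converge although the equilibrium is unique (Theorem 4). With no rebate, the network of Braess (1968) is an example (Proposition 4).

Two remarks may help to place these results. The first concerns why a lump sum matters. A payment enters only the perception of the route in use, so it moves the perceptions of popular routes faster than the others. In the Braess network, more traffic on the shortcut makes every route worse. Players notice this first on the outer routes, which they use most, and they respond by moving to the shortcut. The balanced rebate offsets, to first order, the change in cost of the average route, and this removes the feedback. Formally, it turns the payoffs into an approximately proper scoring rule in the sense of Savage (1971), and this allows us to construct a global Lyapunov function.

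The second remark concerns related ideas. Refunds of toll revenue have long been proposed for distributional reasons (Small 1992; Kockelman and Kalmanje 2005). Ramos et al. (2020) combine tolls and refunds with a different Q-learning rule. To our knowledge, the role of refunds in stability has not been identified before. Cycles of Q-learners in Braess games were reported by Carissimo, Nagler, and Nax (2025). Convergence can also be sought by changing the players' rule, as in Leslie and Collins (2005) and Marden et al. (2009), but that rule is not the planner's to choose. Finally, Theorem 3 combines two known themes: transfers that let each agent guarantee her share of the optimal welfare (Csóka et al. 2024), and learning rules that secure the maximin payoff (Beggs 2005).

Section 2 presents the model. Section 3 proves convergence and efficiency under the balanced rebate, and Section 4 proves the converse. Section 5 discusses the scope of the results. The Appendix contains the stochastic approximation arguments.

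## 2. Congestion Pricing with Rebates and Payoff-Based Adaptive Dynamics

A *network* consists of a finite set of links $\mathcal A$ and a set $\mathcal R$ of $M\ge2$ routes, each of which is a subset of $\mathcal A$. Parallel links are one example, and the paths between two nodes of a graph are another. On each day $n\ge1$, each of $N\ge2$ players chooses a route $r_n^i\in\mathcal R$. The resulting number of players on link $a$ is $U_n^a$.

The travel time $c_u^a$ of link $a$ is nondecreasing and convex in the load $u\in\{1,\dots,N\}$. Its total travel time is $T_u^a=uc_u^a$, with $T_0^a=0$. The marginal cost toll and the tolled cost are

$$p_u^a=(u-1)(c_u^a-c_{u-1}^a),\qquad m_u^a=c_u^a+p_u^a=T_u^a-T_{u-1}^a,$$

with the conventions $p_0^a=p_1^a=0$ and $m_0^a=m_1^a$. The sequence $m_u^a$ is nondecreasing in $u$. We measure the effect of one player by

$$\delta_a=\max_{2\le u\le N}(m_u^a-m_{u-1}^a),\qquad \delta=\max_{r\in\mathcal R}\sum_{a\in r}\delta_a .$$

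For affine travel times on parallel links, this $\delta$ is twice the parameter of Melo (2011).

A *rebate* is a function of one day's route choices whose value is paid to every player on the next day. If $b_n$ is the amount generated on day $n$, with $b_0=0$, the payoff of player $i$ is

$$g_n^i=-\sum_{a\in r_n^i}m^a_{U_n^a}+b_{n-1}.$$

The *balanced rebate* is the revenue per player,

$$b_n=\frac1N\sum_{a}U_n^a\,p^a_{U_n^a}=\frac1N\sum_a\left(U_n^a\,m^a_{U_n^a}-T^a_{U_n^a}\right).\tag{1}$$

Player $i$ has perceptions $x_n^i\in\mathbb R^{\mathcal R}$ and a parameter $\beta_i>0$. Given the past, the players choose independently, with probabilities

$$\pi_n^{ir}=\sigma^{ir}(x_n^i)=\frac{\exp(\beta_ix_n^{ir})}{\sum_{r'}\exp(\beta_ix_n^{ir'})}.$$

Each player observes only her net payoff and sets

$$x_{n+1}^{ir}=\begin{cases}(1-\gamma_n)x_n^{ir}+\gamma_ng_n^i&\text{if } r_n^i=r,\\ x_n^{ir}&\text{otherwise.}\end{cases}\tag{2}$$

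The initial perceptions are arbitrary. The step sizes $\gamma_n\in(0,1]$ are deterministic, with $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$. We call (2) the *learning process*.

Let $\Delta$ be the set of mixed profiles. Under $\pi\in\Delta$, player $i$ uses link $a$ with probability $q^{ia}=\sum_{r\ni a}\pi^{ir}$. Write $U^a$ for the random load, $U_i^a$ for the load without player $i$, and $U_{ij}^a$ for the load without $i$ and $j$. The planner wishes to minimize

$$S(\pi)=\sum_a\Phi_a(q^{1a},\dots,q^{Na}),\qquad \Phi_a=\mathbb E\,T^a_{U^a}.$$

The minimum $S^*$ is attained at a pure profile. We write $S_n=\sum_aT^a_{U_n^a}$ for the realized total travel time, and we set $\mu^{ia}=\mathbb E\,m^a_{U_i^a+1}$.

**LEMMA 1:** *The function $\Phi_a$ is affine in each variable, and $\partial_i\Phi_a=\mu^{ia}$. For $i\ne j$,*

$$\partial_{ij}\Phi_a\in[0,\delta_a],\qquad \mu^{ja}-\mu^{ia}=(q^{ia}-q^{ja})\,\partial_{ij}\Phi_a .$$

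*Proof:* Conditioning on player $i$ gives $\Phi_a=\mathbb E\,T^a_{U_i^a}+q^{ia}\mu^{ia}$. Conditioning next on player $j$ gives

$$\mu^{ia}=\mathbb E\,m^a_{U_{ij}^a+1}+q^{ja}\,\mathbb E\big[m^a_{U_{ij}^a+2}-m^a_{U_{ij}^a+1}\big].$$

The last expectation is $\partial_{ij}\Phi_a$. Exchange $i$ and $j$ and subtract. ■

Let $h(\pi)$ be the expected rebate generated by $\pi$, and define

$$F^{ir}(\pi)=-\sum_{a\in r}\mu^{ia},\qquad W^{ir}(\pi)=F^{ir}(\pi)+h(\pi).$$

The *adaptive dynamics* associated with (2) is

$$\dot x^{ir}=G^{ir}(x):=\pi^{ir}\left[W^{ir}(\pi)-x^{ir}\right],\qquad \pi^i=\sigma^i(x^i).\tag{3}$$

Since $W$ is bounded, forward trajectories are bounded. For a smooth function $\Lambda$ we write $\dot\Lambda=\langle\nabla\Lambda,G\rangle$. The next result is proved in the Appendix.

**PROPOSITION 1:** *For any rebate, the following statements hold almost surely.*

*(i) The sequence $x_n$ is bounded, and its limit set is a nonempty compact set invariant under (3) in both time directions.*

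*(ii) The partial sums of $\sum\gamma_nA_n$ are bounded when $A_n$ is $S_n-S(\pi_n)$, or $g_n^i-\langle\pi_n^i,W^i(\pi_n)\rangle$, or $\dot\Lambda(x_n)$ for a given $C^2$ function $\Lambda$.*

A *Logit equilibrium* is a profile with $\pi^i=\sigma^i(F^i(\pi))$ for all $i$ (McKelvey and Palfrey 1995). This notion does not involve the rebate.

**PROPOSITION 2:** *For any rebate, $\pi\mapsto W(\pi)$ is a bijection from the Logit equilibria onto the rest points of (3). If $\beta_i\equiv\beta$, there is a rest point at which all players have the same perceptions.*

*Proof:* Rest points solve $x=W(\pi)$ and $\pi^i=\sigma^i(x^i)$. The first claim follows because $\sigma^i$ is unchanged when $h(\pi)$ is added to every coordinate. For the second, apply Brouwer's theorem to $\pi\mapsto(\sigma^i(F^i(\pi)))_i$ on the symmetric profiles. ■

## 3. Global Convergence under the Balanced Rebate

Throughout this section the rebate is (1). Define the error in the linear approximation of $S$ at $\pi$ by

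$$D(\pi',\pi)=S(\pi')-S(\pi)-\sum_{i,a}\mu^{ia}(\pi)\,(q'^{ia}-q^{ia}).$$

Budget balance enters the proof of convergence only through the following identity.

**PROPOSITION 3:** *For all $\pi,\pi'\in\Delta$,*

$$\sum_i\langle\pi'^i,W^i(\pi)\rangle=-S(\pi')+D(\pi',\pi).$$

*Proof:* The quantity $U^am^a_{U^a}$ is the sum of $m^a_{U_i^a+1}$ over the players $i$ who use $a$. Hence (1) gives $Nh(\pi)=\sum_{i,a}q^{ia}\mu^{ia}-S(\pi)$. Now add $\sum_i\langle\pi'^i,F^i(\pi)\rangle=-\sum_{i,a}q'^{ia}\mu^{ia}$. ■

With finitely many players $S$ is not convex, and $D$ may be negative. The next two lemmas control this effect. In both, $\hat\pi=(\hat\sigma,\dots,\hat\sigma)$ is a symmetric profile, $\pi$ is any profile, and

$$v_i=\tfrac12\|\pi^i-\hat\sigma\|_1 .$$

**LEMMA 2:** *There are vectors $d^i\in\mathbb R^{\mathcal R}$ such that $W^i(\pi)-d^i$ does not depend on $i$, $\|d^i\|_\infty\le\delta v_i$, and $Q=\sum_i\langle\pi^i-\hat\sigma,d^i\rangle$ satisfies*

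$$0\le Q\le2\delta\sum_iv_i^2,\qquad D(\hat\pi,\pi)\ge-Q,\qquad D(\pi,\hat\pi)\ge-\delta\sum_iv_i^2 .$$

*If the travel times are affine, the $d^i$ can be chosen so that, in addition, $D(\hat\pi,\pi)=D(\pi,\hat\pi)\ge-Q/2$.*

*Proof:* Fix a link $a$ and write $\Phi,q_i,\mu_i$ for $\Phi_a,q^{ia},\mu^{ia}(\pi)$. Let $\hat q=\sum_{r\ni a}\hat\sigma^r$, let $\mathbf 1=(1,\dots,1)$, and let $D_a$ be the contribution of the link to $D$.

By Lemma 1, the points $(q_i,\mu_i)$ lie on the graph of a nonincreasing $\delta_a$-Lipschitz function on $[0,1]$. One may take the linear interpolation, continued as a constant at both ends. In the affine case $\partial_{ij}\Phi\equiv\delta_a$, and we take instead a line of slope $-\delta_a$. Let $\mu_0$ be the value of this function at $\hat q$. Then

$$\mu_0-\mu_i=\kappa_i(q_i-\hat q),\qquad \kappa_i\in[0,\delta_a].$$

Put $Q_a=\sum_i\kappa_i(q_i-\hat q)^2$.

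We use two consequences of $\partial_{ij}\Phi\ge0$. First, $\Phi$ is convex along every direction whose coordinates have a common sign. Second,

$$\Phi(q)\le\Phi(\bar q\mathbf 1),\qquad \bar q=\frac1N\sum_iq_i,\tag{4}$$

which is an inequality of Hoeffding (1956). To see it, note that replacing $q_i$ and $q_j$ by their average raises $\Phi$ by $\frac14(q_i-q_j)^2\partial_{ij}\Phi$. Repeated averaging of the two extreme coordinates converges to $\bar q\mathbf 1$.

Choose $q'$ with mean $\hat q$ such that each $q_i'$ lies between $q_i$ and $\hat q$, and all $q_i'-q_i$ have a common sign. This is done by raising coordinates below $\hat q$ if $\bar q\le\hat q$, and by lowering coordinates above $\hat q$ otherwise. The two facts above give

$$\Phi(\hat q\mathbf 1)\ge\Phi(q')\ge\Phi(q)+\sum_i\mu_i(q_i'-q_i).$$

Since $\sum_i(q_i'-\hat q)=0$, it follows that

$$D_a(\hat\pi,\pi)\ge\sum_i(\mu_i-\mu_0)(q_i'-\hat q)=-\sum_i\kappa_i(q_i-\hat q)(q_i'-\hat q)\ge-Q_a.\tag{5}$$

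Inequality (4) also holds for $\delta_a\sum_{i<j}q_iq_j-\Phi(q)$, whose mixed derivatives are nonnegative. This yields $\Phi(q)\ge\Phi(\bar q\mathbf 1)-\frac{\delta_a}2\sum_i(q_i-\bar q)^2$. Moreover, $\Phi$ is convex along $\mathbf 1$ and its partial derivatives at $\hat q\mathbf 1$ are equal. Therefore

$$D_a(\pi,\hat\pi)\ge-\frac{\delta_a}2\sum_i(q_i-\bar q)^2\ge-\frac{\delta_a}2\sum_i(q_i-\hat q)^2.\tag{6}$$

In the affine case $\Phi$ is quadratic, and

$$D_a(\hat\pi,\pi)=D_a(\pi,\hat\pi)=\frac{\delta_a}2\Big[\Big(\sum_i(q_i-\hat q)\Big)^2-\sum_i(q_i-\hat q)^2\Big]\ge-\frac{Q_a}2.\tag{7}$$

Now restore the link index and set $d^{ir}=\sum_{a\in r}(\mu^{0a}-\mu^{ia})$. Then $W^i-d^i$ does not depend on $i$, and $Q=\sum_aQ_a\ge0$. Since $|q^{ia}-\hat q^a|\le v_i$, we have $\|d^i\|_\infty\le\delta v_i$, and hence $Q\le2\delta\sum_iv_i^2$. In the same way,

$$\sum_a\delta_a(q^{ia}-\hat q^a)^2=\sum_r(\pi^{ir}-\hat\sigma^r)\sum_{a\in r}\delta_a(q^{ia}-\hat q^a)\le2\delta v_i^2 .$$

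Summing (5), (6) and (7) over the links completes the proof. ■

**LEMMA 3:** *Let $w_i>0$ with $\sum_iw_i=N$, and let $\rho=\frac1N\sum_{i,r}\sqrt{w_i\pi^{ir}\hat\sigma^r}$. Then*

$$\sum_iv_i^2\le N(1-\rho^2),\qquad \sum_iv_i\,\|\pi^i-w_i\hat\sigma\|_1\le2N(1-\rho^2).$$

*Proof:* Let $\rho_i=\sum_r\sqrt{\pi^{ir}\hat\sigma^r}$. For $w>0$, factor $\pi^{ir}-w\hat\sigma^r$ as a difference of squares and apply the Cauchy–Schwarz inequality to get

$$\|\pi^i-w\hat\sigma\|_1^2\le(1+w)^2-4w\rho_i^2.\tag{8}$$

Taking $w=1$ gives $v_i^2\le1-\rho_i^2$. The first claim follows, because $(N\rho)^2=(\sum_i\sqrt{w_i}\rho_i)^2\le N\sum_i\rho_i^2$.

Since $4w_i\le(1+w_i)^2$, we also have $(1+w_i)^2v_i^2\le(1+w_i)^2-4w_i\rho_i^2$. Multiplying by (8) with $w=w_i$ and taking square roots,

$$v_i\,\|\pi^i-w_i\hat\sigma\|_1\le1+w_i-\frac{4w_i\rho_i^2}{1+w_i}.$$

Finally, $\sum_i(1+w_i)=2N$, and Cauchy–Schwarz gives $\sum_i4w_i\rho_i^2/(1+w_i)\ge(2N\rho)^2/(2N)=2N\rho^2$. ■

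We can now state the main result.

**THEOREM 1:** *Consider any network and any $N\ge2$, with the balanced rebate and $\beta_i\equiv\beta$. Assume that $\beta\delta<4/3$, or that the travel times are affine and $\beta\delta<2$. Then (3) has a unique rest point $\hat x$. It is symmetric and globally asymptotically stable, and the learning process converges to it almost surely.*

*Proof:* Let $\hat x=(\hat y,\dots,\hat y)$ be a symmetric rest point, and consider the function of Volterra type

$$L(x)=\frac1\beta\sum_{i,r}\left(\xi^{ir}+e^{-\xi^{ir}}-1\right),\qquad \xi^{ir}=\beta(x^{ir}-\hat y^r).$$

It is nonnegative, vanishes only at $\hat x$, and has compact sublevel sets. Lemma 4 below shows that $\dot L<0$ away from $\hat x$. This gives uniqueness and global asymptotic stability.

By Proposition 1, the limit set of $x_n$ is almost surely compact and invariant. At a maximizer of $L$ on this set, invariance in both time directions forces $\dot L=0$. The maximizer is thus $\hat x$, and the limit set is $\{\hat x\}$. ■

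**LEMMA 4:** *Under the assumptions of Theorem 1, $\dot L(x)<0$ for all $x\ne\hat x$.*

*Proof:* Let $\hat\pi=(\hat\sigma,\dots,\hat\sigma)$ be the profile played at $\hat x$, so that $W^i(\hat\pi)=\hat y$. Put

$$\theta_i=\frac{\sum_re^{\beta\hat y^r}}{\sum_re^{\beta x^{ir}}},\qquad \theta=\frac1N\sum_i\theta_i .$$

Then $\pi^{ir}e^{-\xi^{ir}}=\theta_i\hat\sigma^r$. Since $\partial L/\partial x^{ir}=1-e^{-\xi^{ir}}$, we obtain

$$\dot L=I-\frac1\beta\sum_{i,r}(\pi^{ir}-\theta_i\hat\sigma^r)\ln\frac{\pi^{ir}}{\theta_i\hat\sigma^r},\qquad I=\sum_i\langle\pi^i-\theta_i\hat\sigma,\;W^i(\pi)-\hat y\rangle .$$

The bound $\ln z\ge2(z-1)/(z+1)$ for $z\ge1$, applied to $\sqrt{s/t}$ or its inverse, gives $(s-t)\ln(s/t)\ge4(\sqrt s-\sqrt t)^2$ for $s,t>0$. Hence

$$\dot L\le I-\frac4\beta K,\qquad K=\sum_{i,r}\left(\sqrt{\pi^{ir}}-\sqrt{\theta_i\hat\sigma^r}\right)^2.\tag{9}$$

Note that $K=0$ only if $\xi=0$. Take $w_i=\theta_i/\theta$ in Lemma 3. Then

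$$\frac KN=1+\theta-2\rho\sqrt\theta=(\sqrt\theta-\rho)^2+(1-\rho^2)=(1-\rho\sqrt\theta)^2+\theta(1-\rho^2),$$

so that

$$K\ge\max\{1,\theta\}\,N(1-\rho^2).\tag{10}$$

It remains to bound $I$. Proposition 3 gives

$$\sum_i\langle\pi^i,W^i(\pi)-\hat y\rangle=-D(\pi,\hat\pi),\qquad \sum_i\langle\hat\sigma,W^i(\pi)-\hat y\rangle=D(\hat\pi,\pi).$$

Let $d^i$ and $Q$ be as in Lemma 2. Since $W^i(\pi)-d^i$ does not depend on $i$ and $\sum_i(\theta-\theta_i)=0$,

$$\begin{aligned}I&=-D(\pi,\hat\pi)-\theta D(\hat\pi,\pi)+\sum_i(\theta-\theta_i)\langle\hat\sigma,d^i\rangle\\&=-D(\pi,\hat\pi)-\theta\left[D(\hat\pi,\pi)+Q\right]+\theta\sum_i\langle\pi^i-w_i\hat\sigma,d^i\rangle .\end{aligned}\tag{11}$$

By Lemmas 2 and 3, the three terms on the last line are at most $\delta N(1-\rho^2)$, $0$, and $2\theta\delta N(1-\rho^2)$, respectively. By (10), $I\le3\delta K$. Thus (9) gives $\dot L\le-(4/\beta-3\delta)K$, which proves the claim when $\beta\delta<4/3$.

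In the affine case, the first two terms on the last line of (11) add up to at most

$$\tfrac12(1-\theta)Q\le\max\{1-\theta,0\}\,\delta N(1-\rho^2).$$

Since $\max\{1-\theta,0\}+2\theta\le2\max\{1,\theta\}$, we get $I\le2\delta K$. Thus $\dot L\le-(4/\beta-2\delta)K$, which proves the claim when $\beta\delta<2$. ■

### 3.1. The Rest Point and the Social Optimum

**THEOREM 2:** *Under the assumptions of Theorem 1, $\pi_n$ converges almost surely to the unique Logit equilibrium $\hat\pi$. This profile is the unique minimizer over $\Delta$ of*

$$S(\pi)+\frac1\beta\sum_{i,r}\pi^{ir}\ln\pi^{ir},\tag{12}$$

*and $S(\hat\pi)/N\le S^*/N+(\ln M)/\beta$. On the other hand, for every $N\ge2$ and all $\beta,\delta>0$ with $\beta\delta>2$, there are two parallel affine links for which (3) has several rest points, whatever the rebate.*

*Proof:* Uniqueness and convergence follow from Theorem 1 and Proposition 2. As a function of $\pi^i$, $S$ equals $-\langle\pi^i,F^i(\pi)\rangle$ plus a constant. Every minimizer of (12) therefore satisfies $\pi^i=\sigma^i(F^i(\pi))$, and so equals $\hat\pi$. Comparing (12) at $\hat\pi$ and at an optimal pure profile gives the bound.

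For the last claim, take two links with $c_u=\delta(u+1)/2$, so that $m_u=\delta u$. Let players 1 and 2 choose the first link with probabilities $(1+z)/2$ and $(1-z)/2$, and let the others choose it with probability $1/2$. This is a Logit equilibrium exactly when $z=\tanh(\beta\delta z/2)$. That equation has three solutions if $\beta\delta>2$. ■

### 3.2. Arbitrary Logit Parameters

A global attractor consisting of one point cannot be expected for all parameters, but a welfare guarantee survives. For a sequence $A_n$, write

$$\operatorname{av}(A_n)=\limsup_{n\to\infty}\frac{\sum_{k\le n}\gamma_kA_k}{\sum_{k\le n}\gamma_k}.$$

**THEOREM 3:** *Consider any network, any $N\ge2$ and any $\beta_1,\dots,\beta_N>0$. Under the balanced rebate, almost surely,*

$$\operatorname{av}(-g_n^i)\le\frac{S^*}N+\delta+\frac{\ln M}{\beta_i}\ \text{ for all } i,\qquad \operatorname{av}\Big(\frac{S_n}N\Big)\le\frac{S^*}N+\delta+\frac1N\sum_i\frac{\ln M}{\beta_i}.$$

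*If $\gamma_n$ is nonincreasing and $n\gamma_n\to\infty$, the same bounds hold for ordinary averages.*

*Proof:* Fix an optimal pure profile. Let $\alpha^r$ be its fraction of players on route $r$ and $u_*^a$ its load on link $a$. We first show that the mixed strategy $\alpha$ guarantees $g^*=-S^*/N-\delta$:

$$\langle\alpha,W^i(\pi)\rangle\ge g^*\qquad\text{for all } i \text{ and all } \pi\in\Delta.\tag{13}$$

Omitting the link index, convexity of $T$ gives $T_{u_*}\ge T_U+m_U(u_*-U)$. Also $m_U\ge m_{U_i+1}-\delta_a$. Hence

$$Um_U-T_U\ge u_*(m_{U_i+1}-\delta_a)-T_{u_*}.$$

Sum over the links, take expectations and divide by $N$. This gives $h(\pi)\ge-\langle\alpha,F^i(\pi)\rangle-\delta-S^*/N$, which is (13).

Now define

$$\Lambda_i(x)=\sum_r\Big[x^{ir}+\frac{\alpha^r}{\beta_i}e^{-\beta_i(x^{ir}-g^*)}\Big],\qquad \lambda_i=\frac1{\beta_i}\ln\sum_re^{\beta_ix^{ir}}.$$

Since $\pi^{ir}=e^{\beta_i(x^{ir}-\lambda_i)}$,

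$$\dot\Lambda_i=\langle\pi^i,W^i-x^i\rangle+e^{-\beta_i(\lambda_i-g^*)}\langle\alpha,x^i-W^i\rangle .$$

By (13) and $x^{ir}\le\lambda_i$, the last inner product is at most $\lambda_i-g^*$. Moreover, $se^{-\beta_is}\le s$ for every real $s$. Finally, $\lambda_i-\langle\pi^i,x^i\rangle$ is the entropy of $\pi^i$ divided by $\beta_i$. Together these facts give

$$-\langle\pi^i,W^i(\pi)\rangle\le-g^*+\frac{\ln M}{\beta_i}-\dot\Lambda_i .\tag{14}$$

By Proposition 3, the left sides add up to $S(\pi)$.

By (14) and Proposition 1(ii), each of $-g_n^i$ and $S_n/N$ is at most its stated bound plus a term $A_n$ with $|\sum_{k\le n}\gamma_kA_k|\le C$ for all $n$, where $C$ is almost surely finite. This proves the weighted bounds. If $\gamma_n$ is nonincreasing, summation by parts gives $|\sum_{k\le n}A_k|\le2C/\gamma_n$, which is $o(n)$ when $n\gamma_n\to\infty$. ■

## 4. Necessity of Budget Balance

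We now ask which other rebates could replace (1) in Theorem 1. Fix a nonnegative, strictly increasing, convex function $c\in C^2[0,1]$, and let $m(q)=(qc(q))'$, which is strictly increasing. In this section each link is either *congestible*, with travel time $c_u=c(u/N)$, or has a constant travel time. On a congestible link, uniformly in $u$,

$$m_u=m(u/N)+o(1),\qquad N(m_{u+1}-m_u)=m'(u/N)+o(1)\quad(u\ge1).\tag{15}$$

In particular, $\delta=O(1/N)$ on a fixed network.

A *smooth link rule* is a rebate in which each congestible link with load $u$ contributes an amount $B_u^N$, the other links contribute nothing, and

$$\max_{0\le u<N}\left|N(B_{u+1}^N-B_u^N)-s(u/N)\right|\to0\tag{16}$$

for a continuous function $s$ on $[0,1]$, called the *slope* of the rule. For the balanced rebate, $N(B^N_{u+1}-B^N_u)=u(m_{u+1}-m_u)$, so the slope is $qm'(q)$. Any rule with this slope equals the balanced rebate plus an amount independent of the loads, up to an error that vanishes as $N\to\infty$. Keeping the revenue gives $s=0$, and returning a fixed fraction of it gives that fraction of $qm'(q)$.

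**THEOREM 4:** *Let $\gamma_n$ be nonincreasing and $\beta_i\equiv\beta$. Consider a smooth link rule with $s(q_0)\ne q_0m'(q_0)$ for some $q_0\in(0,1)$. There are a network and a number $C$ with the following property. Whenever $\beta\ge C$, $N\ge C$ and $\beta\delta<4/3$, the Logit equilibrium is unique, but from any initial perceptions $\pi_n$ almost surely does not converge.*

For a fixed $\beta\ge C$ this covers all large $N$, so $\beta\delta$ can be arbitrarily small.

The proof uses *ring networks*. Fix integers $1\le k<\ell$ and a number $\omega^*\in(0,1)$, and put $q^*=(k+\omega^*)/\ell$. Arrange $\ell$ congestible links in a circle. A *short route* consists of $k$ consecutive links together with a link of constant travel time $m(q^*)$. A *long route* consists of $k+1$ consecutive links. There are $M_0=\ell$ short routes. The number $M_1$ of long routes is $\ell$ if $k+1<\ell$, and is $1$ if $k+1=\ell$.

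Let $\Pi$ be the plane of states in which every player perceives $y_0$ on all short routes and $y_1$ on all long routes. It is the set of states fixed by the rotations of the ring and the permutations of the players. These symmetries commute with $G$, so $\Pi$ is invariant. On $\Pi$, the probabilities of choosing a long route and of using a given congestible link are

$$\omega=\frac{M_1e^{\beta y_1}}{M_0e^{\beta y_0}+M_1e^{\beta y_1}},\qquad q=\frac{k+\omega}\ell .$$

Let $\mu(q)=\mathbb E\,m_{\mathrm{Bin}(N-1,q)+1}$ and $\eta(q)=\mathbb E\,B^N_{\mathrm{Bin}(N,q)}$. The dynamics on $\Pi$ is

$$\dot y_0=\frac{1-\omega}{M_0}(W_0-y_0),\qquad \dot y_1=\frac\omega{M_1}(W_1-y_1),\tag{17}$$

where

$$W_0=-k\mu(q)-m(q^*)+\ell\eta(q),\qquad W_1=-(k+1)\mu(q)+\ell\eta(q).$$

Write $W_j'=dW_j/d\omega=\eta'(q)-(k+j)\mu'(q)/\ell$, and define

$$\tau(\omega)=-\frac{1-\omega}{M_0}-\frac\omega{M_1}+\beta\omega(1-\omega)\left[\frac{\omega W_1'}{M_1}-\frac{(1-\omega)W_0'}{M_0}\right].\tag{18}$$

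**LEMMA 5:** *System (17) has exactly one rest point, and its probability $\hat\omega$ tends to $\omega^*$ as $\min\{\beta,N\}\to\infty$. The Jacobian of (17) at this point has positive determinant and trace $\tau(\hat\omega)$. On any periodic orbit, the divergence of (17) has the same time average as $\tau(\omega)$.*

*Proof:* We have $\mu'(q)=(N-1)\mathbb E[m_{V+2}-m_{V+1}]$ with $V\sim\mathrm{Bin}(N-2,q)$, and $\eta'(q)=N\,\mathbb E[B^N_{V+1}-B^N_V]$ with $V\sim\mathrm{Bin}(N-1,q)$. By (15), (16) and Chebyshev's inequality,

$$\mu\to m,\qquad \mu'\to m',\qquad \eta'\to s\qquad\text{uniformly as } N\to\infty.\tag{19}$$

Rest points correspond to the zeros of

$$\omega\mapsto\frac1\beta\ln\frac\omega{1-\omega}+\mu(q)-m(q^*).$$

This function increases strictly from $-\infty$ to $\infty$. Its pointwise limit $m(q)-m(q^*)$ changes sign at $\omega^*$, which proves the first claim.

Next, $\partial\omega/\partial y_1=-\partial\omega/\partial y_0=\beta\omega(1-\omega)$. At the rest point the determinant is therefore

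$$\frac{\omega(1-\omega)}{M_0M_1}\left[1+\frac{\beta\omega(1-\omega)\mu'(q)}\ell\right]>0 .$$

At any point the divergence is $\tau(\omega)+\beta[\omega\dot y_0+(1-\omega)\dot y_1]$. The second term is the time derivative of $\beta(y_0+y_1)-\ln(M_0e^{\beta y_0}+M_1e^{\beta y_1})$. It vanishes at the rest point and has mean zero on a periodic orbit. ■

**LEMMA 6:** *On a ring network with a smooth link rule and $\beta_i\equiv\beta$, assume that the Logit equilibrium is unique, that $\tau(\hat\omega)>0$, and that $\gamma_n$ is nonincreasing. Then $\pi_n$ almost surely does not converge.*

*Proof:* By Proposition 2, the rest point $\hat x\in\Pi$ is the only rest point of (3). Suppose that $\pi_n\to\pi$. On the limit set of $x_n$, (3) is then the linear system $\dot x^{ir}=\pi^{ir}(W^{ir}(\pi)-x^{ir})$, whose only compact invariant set is one point. Hence, up to a null event, convergence of $\pi_n$ implies the event $\Gamma=\{x_n\to\hat x\}$.

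We show that $\mathbb P(\Gamma)=0$ by applying Proposition 5 to the recursion (22), both in the Appendix, whose notation we use. We must check that the noise $e_n$ excites the unstable directions.

Let $P$ be the orthogonal projection onto $\Pi$. It is the average of the symmetries, so it commutes with the Jacobian of $G$ at $\hat x$. By Lemma 5, both eigenvalues of this Jacobian on $\Pi$ have positive real part. Thus $P$ annihilates the generalized eigenspaces with nonpositive real part, and $\|Pe_n\|=\|Pe_n^+\|\le\|e_n^+\|$.

For a vector $z=(z^{ir})$, let $\Sigma_0(z)$ and $\Sigma_1(z)$ be the sums of its coordinates over all players and over the short and the long routes, respectively. Put

$$\psi_n(z)=\Sigma_1(\pi_n)\Sigma_0(z)-\Sigma_0(\pi_n)\Sigma_1(z).$$

Then $|\psi_n(z)|$ is at most a constant times $\|Pz\|$, and $\psi_n(\pi_n)=0$. Hence $\psi_n(e_n)=\psi_n(Y_n)-\mathbb E(\psi_n(Y_n)\mid\mathcal F_n)$. It suffices to bound the conditional variance of $\psi_n(Y_n)$ away from zero on $\Gamma$, for large $n$.

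Compare two outcomes of day $n$. In the first, all players take the short route $r$. In the second, player 1 takes another short route $r'$ instead. Since $x_n$ is bounded, the conditional probabilities of both outcomes are bounded away from zero, and so is $\Sigma_1(\pi_n)$. In both outcomes $\Sigma_1(Y_n)=0$. The two values of $\Sigma_0(Y_n)$ differ by

$$j\left[Nm_N-(N-1)m_{N-1}-m_1\right]+x_n^{1r}-x_n^{1r'},$$

where $j\ge1$ is the number of congestible links in $r\setminus r'$. The bracket is at least $m_N-m_1>0$, while $x_n^{1r}-x_n^{1r'}\to0$ on $\Gamma$. This gives the required bound. ■

*Proof of Theorem 4:* Let $\epsilon=s(q_0)-q_0m'(q_0)$. Take $\omega^*=3/4$ if $\epsilon>0$ and $\omega^*=1/4$ if $\epsilon<0$, and let $k=\lfloor\ell q_0\rfloor$. As $\ell\to\infty$ we have $q^*\to q_0$, and

$$\chi=(2\omega^*-1)\left[s(q^*)-q^*m'(q^*)\right]-\frac{2\omega^*(1-\omega^*)}\ell\,m'(q^*)$$

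tends to $|\epsilon|/2$. Fix $\ell$ so large that $\chi>0$ and $1\le k\le\ell-2$. Then $M_0=M_1=\ell$, and substituting $k=\ell q-\omega$ in (18) gives

$$\ell\,\tau(\omega)=-1+\beta\omega(1-\omega)\left\{(2\omega-1)\left[\eta'(q)-q\mu'(q)\right]-\frac{2\omega(1-\omega)}\ell\,\mu'(q)\right\}.$$

By Lemma 5 and (19), the expression in braces at $\hat\omega$ tends to $\chi$ as $\min\{\beta,N\}\to\infty$. Hence $\tau(\hat\omega)>0$ for all large $\beta$ and $N$. Logit equilibria do not depend on the rebate, so Theorem 2 gives uniqueness when $\beta\delta<4/3$. Lemma 6 completes the proof. ■

### 4.1. The Braess Network

In a ring network the routes are prescribed. When the planner keeps the revenue, the failure also occurs in a graph in which every path is available. Take an origin $o$, a destination $d$ and two intermediate nodes 1 and 2. The links $o\to1$ and $2\to d$ have travel time $u/N$, the links $1\to d$ and $o\to2$ have travel time $11/10$, and the link $1\to2$ has travel time $0$. Here $\delta=4/N$.

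**PROPOSITION 4:** *Consider this network with marginal cost tolls, no rebate and $\beta_i\equiv\beta$. For all sufficiently large $\beta$ and $N$, the following statements hold.*

*(i) If $\beta\delta<2$ and $\gamma_n$ is nonincreasing, then $\pi_n$ almost surely does not converge.*

*(ii) There are trajectories of (3), starting arbitrarily close to the symmetric rest point, along which the long-run average of $S(\pi)/N$ is at least $S^*/N+1/500$.*

*Proof:* The payoffs are those of the ring network with $c(q)=q$, $\ell=2$, $k=1$ and $\omega^*=1/10$. We have $M_0=2$, $M_1=1$, $\eta=0$ and $\mu'=2(1-1/N)$. Thus

$$\tau(\omega)=-\frac{1+\omega}2+\frac\beta2\Big(1-\frac1N\Big)\phi(\omega),\qquad \phi(\omega)=\omega(1-\omega)(1-5\omega).$$

Since $\phi(1/10)>0$, we have $\tau(\hat\omega)>0$ for large $\beta$ and $N$. Part (i) follows from Theorem 2 and Lemma 6.

For (ii), the rest point is a source of (17), so any other trajectory in $\Pi$ that starts near it is not periodic. By the Poincaré–Bendixson theorem it approaches a periodic orbit, and its time averages converge to those of the orbit. We denote these averages by a bar. The orbit is not repelling, so its mean divergence is nonpositive. Lemma 5 gives $\bar\tau\le0$, and hence $\bar\phi\le4/\beta$.

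Put $z=\omega-1/10$. Then

$$\phi(\omega)-(0.04-6z^2)=(0.005-0.05z+z^2)+5z^2\omega\ge0 .$$

For $\beta\ge400$ it follows that $\overline{z^2}\ge1/200$. On $\Pi$ we have $q=(1+\omega)/2$ and

$$\frac{S(\pi)}N=2q^2+\frac{2q(1-q)}N+\frac{11}{10}(1-\omega)=1.595+\frac{z^2}2+\frac{2q(1-q)}N .$$

Taking $z=0$ shows that $S^*/N\le1.595+1/(2N)$. The average excess is thus at least $1/400-1/(2N)$, which is at least $1/500$ for $N\ge1000$. ■

With the balanced rebate, integrating (14) bounds the same excess by $4/N+(\ln3)/\beta$ along every trajectory. Part (ii) concerns the adaptive dynamics only. We do not claim a welfare loss of that size for the stochastic process.

## 5. Comments and Final Remarks

The balanced rebate asks nothing of the planner beyond counting the revenue and the players. In particular, he need not know $\beta$, the step sizes or the equilibrium. A valuation of a route that is common to all players can be represented by a link with constant cost. Such a link carries no toll, so the planner need not know these valuations either. The results do rely on players learning from their net payoff, as they would if toll and rebate were presented as a single charge.

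Following Cole, Dodis, and Roughgarden (2006), Melo (2011) points out that tolls are themselves a disutility. When refunds are feasible, Theorem 3 addresses this concern player by player, since its first bound counts travel time and money together. Theorem 4 adds that, within the class of smooth link rules, even a planner who is indifferent to transfers has a reason to return the revenue.

Several questions remain open. For general convex travel times we have not settled the range $4/3\le\beta\delta\le2$. For unequal Logit parameters we prove average efficiency but not convergence. Finally, the proofs use that all players face the same routes and costs. With private valuations or several origin–destination pairs, different players have different efficient strategies, and we do not know whether a comparably simple division of the revenue guarantees convergence.

## Appendix: Stochastic Approximation

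The only nonstandard feature of (2) is the one-day delay of the rebate. Let $\mathcal F_n$ be the history before day $n$, and set

$$Y_n^{ir}=\mathbb 1_{\{r_n^i=r\}}(g_n^i-x_n^{ir}),\qquad \varepsilon_n=Y_n-\mathbb E(Y_n\mid\mathcal F_n),\qquad \zeta_n=b_n-h(\pi_n).$$

Payoffs are bounded and (2) takes convex combinations, so $x_n$ is bounded. Both $\varepsilon_n$ and $\zeta_n$ are bounded martingale differences. Also,

$$\mathbb E(Y_n\mid\mathcal F_n)=G(x_n)+(b_{n-1}-h(\pi_n))\,\pi_n,\qquad \pi_n-\pi_{n-1}=O(\gamma_{n-1}).$$

Therefore, for $n\ge2$,

$$x_{n+1}-x_n=\gamma_n\left[G(x_n)+V_n\right],\qquad V_n=\varepsilon_n+\zeta_{n-1}\pi_{n-1}+O(\gamma_{n-1}).\tag{20}$$

*Proof of Proposition 1:* For a $C^1$ vector field $f$,

$$\langle f(x_n),V_n\rangle=\langle f(x_n),\varepsilon_n\rangle+\zeta_{n-1}\langle f(x_{n-1}),\pi_{n-1}\rangle+O(\gamma_{n-1}).\tag{21}$$

The first two terms are bounded martingale differences, and $\sum\gamma_n\gamma_{n-1}<\infty$. Hence $\sum\gamma_n\langle f(x_n),V_n\rangle$ converges almost surely.

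Taking $f$ constant shows that $\sum\gamma_nV_n$ converges. The field $G$ is smooth with linear growth, so it generates a flow. By Benaïm (1999, Proposition 4.1 and Theorem 5.7), a bounded sequence satisfying (20) with $\sum\gamma_nV_n$ convergent has an internally chain transitive limit set. Such a set is compact and invariant, which proves (i).

For (ii), Taylor's formula gives

$$\Lambda(x_{n+1})-\Lambda(x_n)=\gamma_n\dot\Lambda(x_n)+\gamma_n\langle\nabla\Lambda(x_n),V_n\rangle+O(\gamma_n^2).$$

Summing, and using (21) with $f=\nabla\Lambda$, proves the claim for $\dot\Lambda(x_n)$. The sequence $S_n-S(\pi_n)$ is a bounded martingale difference. The sequence $g_n^i-\langle\pi_n^i,W^i(\pi_n)\rangle$ is a bounded martingale difference plus $\zeta_{n-1}+O(\gamma_{n-1})$. In both cases the weighted series converges almost surely. ■

For Lemma 6 we remove the delay by setting $z_n=x_n+\gamma_n\zeta_{n-1}\pi_{n-1}$. If $\gamma_n$ is nonincreasing, (20) becomes

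$$z_{n+1}-z_n=\gamma_n\left[G(z_n)+e_n+O(\gamma_{n-1})\right],\qquad e_n=\varepsilon_n+\frac{\gamma_{n+1}}{\gamma_n}\zeta_n\pi_n.\tag{22}$$

Here $e_n$ is a bounded martingale difference, and $z_n-x_n\to0$. We use the following special case of Theorem 2.2.4 of Raimond and Tarrès (2023).

**PROPOSITION 5 (Raimond and Tarrès 2023):** *Let $z_{n+1}-z_n=\gamma_n[G(z_n)+e_n+o_n]$, where $G$ is $C^2$ and the $\gamma_n>0$ are deterministic with $\sum\gamma_n^2<\infty$. Assume that $z_n$ is $\mathcal F_n$-measurable, that $e_n$ and $o_n$ are $\mathcal F_{n+1}$-measurable, that $e_n$ is bounded with $\mathbb E(e_n\mid\mathcal F_n)=0$, and that $\sum\|o_n\|^2<\infty$. Let $\hat x$ be a zero of $G$ whose Jacobian has an eigenvalue with positive real part. Let $e_n^+$ be the spectral projection of $e_n$ associated with all such eigenvalues. If $\liminf\mathbb E(\|e_n^+\|^2\mid\mathcal F_n)>0$ almost surely on an event $\Gamma$, then $\mathbb P(\Gamma\cap\{z_n\to\hat x\})=0$.*
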